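# Rigidity of the Scaled Lipschitz Condition for Nonmonotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Han proved a polynomial iteration bound for nonlinear $P_*(\tau)$-complementarity problems under a scaled Lipschitz condition designed to admit nonmonotone mappings. We determine which nonmonotone mappings it admits. Under their hypotheses, the mapping is either monotone or affine. If the condition is imposed only for scaled steps of length at most $\rho<1$, one further family appears. It is finite dimensional, its best scaled Lipschitz constant is exactly $1/(1-\rho)$, and its complementarity problems have the same solutions as explicit linear ones. The results follow from a rigidity theorem for continuously differentiable mappings that are affine along the null directions of their Jacobians, for which we also prove a local stability estimate. Finally, a weaker condition is shown to admit an infinite-dimensional class of nonmonotone mappings while preserving polynomial complexity.

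**Key Words.** Interior-point algorithms, nonlinear $P_*$-complementarity problems, scaled Lipschitz condition, rigidity, homogeneous model.

## 1. Introduction

Let $F$ be an $R^n$-valued mapping that is continuously differentiable on a neighborhood of $R^n_+$. The complementarity problem (CP) asks for a vector $x$ such that

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

Polynomial interior-point methods for this problem have developed in two directions. For affine $F$, monotonicity can be relaxed to the $P_*$-property of Kojima et al. (Ref. 2). Miao (Ref. 3) gave a predictor-corrector method for this class, and Ma, Végh and Vladu (Ref. 4) recently reduced the dependence on the $P_*$-parameter to its square root. For nonlinear monotone $F$, the linearization error along a step $h$ is controlled by the nonnegative quantity $h^TF'(x)h$. This is the scaled Lipschitz condition of Zhu (Ref. 5), forms of which are used in Refs. 6–8.

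Several authors have combined the two directions (Refs. 1, 9–11). Zhao and Han (Ref. 1) replaced $h^TF'(x)h$ by its absolute value, so that the scaled Lipschitz condition no longer presupposes monotonicity. They proved that a long-step method is polynomial when this condition holds with constant $M$ and every Jacobian is a $P_*(\tau)$-matrix. It is natural to ask *which mappings, neither monotone nor affine, satisfy these hypotheses.* To our knowledge, this question has not been considered.

We show that there are none. More precisely, suppose that the Jacobians are $P_*(\tau)$-matrices and that the condition holds for scaled steps of length at most $\rho\le1$; Ref. 1 takes $\rho=1$. If $F$ is neither monotone nor affine, then $M(1-\rho)\ge 1$ and

$$F(x)=q+Ax-\frac{x^TAx}{1+a^Tx}\,a,\qquad x\ge 0, \tag{1}$$

where $a\ge0$, $a\ne0$, and the form $x^TAx$ is indefinite. Conversely, every such mapping satisfies the scaled Lipschitz condition whenever $M(1-\rho)\ge1$. Its CP has the same solutions as the linear CP with matrix $A+aq^T$ and vector $q$.

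The cause is that an indefinite form $h^TF'(x)h$ vanishes on a cone, and the condition forces $F$ to be affine along that cone. In Section 3, we show that this property at all points of a convex domain, together with indefiniteness at a single point, determines $F$ up to finitely many parameters. In Section 4, we deduce the classification above. In Section 5, we weaken the condition so that it admits many nonmonotone mappings, and the algorithm of Ref. 1 remains polynomial.

The underlying geometry has classical antecedents. Our planar argument adapts the idea behind the theorem that a doubly ruled surface is a plane or a quadric (Ref. 12). If $F$ is smooth and $F'(x)+F'(x)^T$ is nonsingular and indefinite, the local form of our rigidity theorem also follows from the classification of totally umbilical submanifolds of pseudo-Euclidean space (Ref. 13), applied to the graph of $F$. Our proof needs only one derivative, allows singular forms, and is quantitative. The mappings (1) are close relatives of the homogeneous model of Andersen and Ye (Ref. 8); see Remark 4.2. We make no claim about smoothness conditions of a different form, such as that of Jansen et al. (Ref. 9), or about the second algorithm of Ref. 1, which does not need a scaled Lipschitz condition.

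We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e$ for the vector of ones, and $t^+=\max\{t,0\}$. The diagonal matrices formed from $x,u,\Delta x$ are $X,U,\Delta X$. A square matrix $A$ is called indefinite if $v^TAv$ takes both signs.

## 2. Problem Statement

We denote

$$r(x,h)=F(x+h)-F(x)-F'(x)h,\qquad Q_x(h)=h^TF'(x)h .$$

A vector $h$ is *null at* $x$ if $Q_x(h)=0$. On an open convex set, $F$ is monotone if and only if $Q_x\ge0$ at every point.

**Definition 2.1.** See Ref. 2, where $\kappa=\tau/4$. For $\tau\ge0$, a matrix $H$ is a $P_*(\tau)$-matrix if

$$v^THv\ge-\tau\sum_i[v_i(Hv)_i]^+\quad\text{for all } v\in R^n .$$

The hypotheses of Ref. 1 are the following two conditions, with $\rho=1$.

**Condition 2.1.** For some $\tau\ge0$, the Jacobian $F'(x)$ is a $P_*(\tau)$-matrix at every $x\ge0$.

**Condition 2.2.** Scaled Lipschitz Condition (SLC). For some $\rho\in(0,1]$ and $M\ge0$,

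$$\|Xr(x,h)\|_\infty\le M|Q_x(h)|\quad\text{whenever } x>0,\ \|X^{-1}h\|\le\rho .$$

The SLC implies the next condition on the interior of $R^n_+$. So does any other local bound on $r(x,h)$ that vanishes with $Q_x(h)$.

**Condition 2.3.** $F$ is continuously differentiable on an open convex set $\Omega\subseteq R^n$. If $h$ is null at $x\in\Omega$, then $r(x,th)=0$ for all sufficiently small $|t|$.

**Lemma 2.1.** Under Condition 2.3, $r(x,h)=0$ whenever $h$ is null at $x$ and $x,x+h\in\Omega$.

**Proof.** Let $t_*$ be the largest number in $[0,1]$ such that $r(x,th)=0$ on $[0,t_*]$. Then $t_*>0$. Differentiating from the left gives $F'(x+t_*h)h=F'(x)h$, so $h$ is null at $x+t_*h$. If $t_*<1$, Condition 2.3 at that point contradicts maximality. □

**Definition 2.2.** The *projective mapping* with data $(x^0,q,A,a)$ is

$$\Phi(x)=q+A(x-x^0)-\frac{Q(x-x^0)}{\ell(x)}\,a,\qquad Q(v)=v^TAv,\quad \ell(x)=1+a^T(x-x^0),$$

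defined on the set $\{x:\ell(x)>0\}$.

**Proposition 2.1.** Let $\Phi$ be as above, and let $\ell(x)>0$ and $\ell(x+h)>0$.

(i) The form $h\mapsto h^T\Phi'(x)h$ is obtained from $Q$ by a nonsingular linear substitution.

(ii) We have

$$\Phi(x+h)-\Phi(x)-\Phi'(x)h=-\frac{h^T\Phi'(x)h}{\ell(x+h)}\,a. \tag{2}$$

In particular, $\Phi$ is also the projective mapping with data $(x,\Phi(x),\Phi'(x),a/\ell(x))$.

(iii) If $A$ is indefinite and $a\ne0$, then $Q(\cdot-x^0)$ does not vanish on any nonempty relatively open subset of the hyperplane $\{\ell=0\}$.

**Proof.** We may take $x^0=0$. Put $f=Q/\ell$, $S=(A+A^T)/2$ and $\alpha=a^Th$. Then

$$f'(x)h=2x^TSh/\ell(x)-\alpha Q(x)/\ell(x)^2,$$

whence

$$h^T\Phi'(x)h=Q(h)-\alpha f'(x)h=Q\big(h-\alpha x/\ell(x)\big).$$

The matrix $I-xa^T/\ell(x)$ has determinant $1/\ell(x)$, which proves (i). Multiplying out gives

$$(\ell(x)+\alpha)\,[f(x+h)-f(x)-f'(x)h]=Q(h)-\alpha f'(x)h,$$

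which is (2). Finally, the hyperplane $\{\ell=0\}$ does not contain the origin. If $Q$ vanished on a relatively open part of it, then by homogeneity $Q$ would vanish on an open subset of $R^n$, and hence identically. This proves (iii). □

## 3. Rigidity along Null Directions and Its Stability

In this section, we show that a mapping with an indefinite Jacobian which is nearly affine along null directions is locally close to a projective mapping. The exact global statement is then obtained by continuation. We begin in a normalized setting, with $B=\{x:\|x\|\le3\}$.

**Condition 3.1.** $F$ is continuously differentiable on a neighborhood of $B$, and $F(0)=0$. With $A=F'(0)$, $S=(A+A^T)/2$ and some $\eta\ge0$, the following hold:

(a) $\|S\|=1$, and both $1$ and $-1$ are eigenvalues of $S$;

(b) $\|F'(x)-A\|\le1/50$ for all $x\in B$;

(c) $\|r(x,h)\|\le\eta$ whenever $h$ is null at $x$ and $x,x+h\in B$.

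Let $Q=Q_0$, and choose orthonormal vectors $y,w$ with $Sy=y$ and $Sw=-w$. By (b), $\|F(y)-Ay\|\le1/50$, so $y^TF(y)\ge49/50$. Define

$$a=-\frac{F(y)-Ay}{y^TF(y)},\qquad E(x)=F(x)-Ax+\big(x^TF(x)\big)a,\qquad \delta=\frac{52}{49}\,\eta .$$

Then $\|a\|\le1/49$ and $E(0)=E(y)=0$. Our aim is to bound $E$ near the origin.

**Lemma 3.1.** Assume Condition 3.1, and let $d$ be null at $x\in B$. There is a vector $v$ such that

$$\|E(x+td)-E(x)-tv\|\le\delta\quad\text{whenever } x+td\in B. \tag{3}$$

If $x=0$, one may take $v=0$.

**Proof.** Write $F(x+td)=F(x)+tF'(x)d+r$, where $\|r\|\le\eta$. Since $d^TF'(x)d=0$,

$$(x+td)^TF(x+td)=x^TF(x)+t\big[d^TF(x)+x^TF'(x)d\big]+(x+td)^Tr .$$

Take $v=F'(x)d-Ad+[d^TF(x)+x^TF'(x)d]\,a$, which vanishes when $x=0$. The vector on the left of (3) is then $r+[(x+td)^Tr]\,a$. Its norm is at most $(1+3/49)\eta=\delta$. □

The next lemma bounds $E$ on planes through $y$.

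**Lemma 3.2.** Assume Condition 3.1. Let $g$ satisfy $y^Tg=0$, $Q(g)=-1$ and $\|g\|\le2$, and write

$$[s,t]=(s+t)y/2+(s-t)g/2 .$$

Then $\|E([s,t])\|\le14\delta$ for $|s|,|t|\le1$.

**Proof.** We have

$$y=[1,1],\qquad Q([s,t])=st,\qquad \|[s,t]\|\le|s+t|/2+|s-t|\le2\max\{|s|,|t|\}.$$

Thus $[s,t]\in B$ when $|s|,|t|\le3/2$. The vectors $[1,0]$ and $[0,1]$ are null at $0$, so Lemma 3.1 gives

$$\|E([s,0])\|\le\delta,\qquad \|E([0,t])\|\le\delta\qquad\text{for } |s|,|t|\le3/2. \tag{4}$$

By (b), $|Q_x([1,m])-m|\le4/50$ for $x\in B$ and $|m|\le1/10$. By the intermediate value theorem, every $x\in B$ has a null vector $[1,m]$ with $|m|\le1/10$. Likewise, it has a null vector $[m',1]$ with $|m'|\le1/10$.

Choose $[1,m]$ null at $y$, and consider the line $L$ of points $[1+\sigma,1+m\sigma]$. At $\sigma=-1$ it passes through $[0,1-m]$. Since $E(y)=0$, it follows from (3) and (4) that the vector $v$ for this line has norm at most $2\delta$. Hence

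$$\|E([1+\sigma,1+m\sigma])\|\le(2|\sigma|+1)\delta\quad\text{on } L\cap B. \tag{5}$$

Now let $x=[s,t]$ with $|s|,|t|\le1$, and choose $[m',1]$ null at $x$. The corresponding line consists of the points

$$x(\theta)=[s_0+m'\theta,\ \theta],\qquad s_0=s-m't,\quad |s_0|\le1.1,$$

and $x(t)=x$. It meets $L$ at the parameter values

$$\sigma_1=(s_0-1+m')/(1-mm'),\qquad \theta_1=1+m\sigma_1 .$$

Here $|\sigma_1|\le9/4$, $0.775\le\theta_1\le1.225$ and $|s_0+m'\theta_1|<3/2$. Thus $x(\theta_1)\in B$, and (4) and (5) give

$$\|E(x(0))\|\le\delta,\qquad \|E(x(\theta_1))\|\le5.5\,\delta .$$

By Lemma 3.1, there is an affine function $\psi$ with $\psi(t)=E(x)$, $\|\psi(0)\|\le2\delta$ and $\|\psi(\theta_1)\|\le6.5\,\delta$. Since $|t/\theta_1|\le1.3$,

$$\|E(x)\|=\|(1-t/\theta_1)\psi(0)+(t/\theta_1)\psi(\theta_1)\|\le2.3(2\delta)+1.3(6.5\,\delta)\le14\delta .\qquad\square$$

We can now prove the stability estimate. Its constants do not depend on $n$.

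**Theorem 3.1.** Under Condition 3.1, the projective mapping $\Phi$ with data $(0,0,A,a)$ satisfies

$$\|F(x)-\Phi(x)\|\le16\,\eta\quad\text{for } \|x\|\le1/16 .$$

**Proof.** Let $\|x\|\le1/16$. By (b), $Q_x(w)<0<Q_x(w+2y)$. Hence some $d=w+my$ with $0\le m\le2$ is null at $x$. Let $x'$ be the orthogonal projection of $x$ onto $y^\perp$. For either choice of sign,

$$x\pm d/4=by+g',\qquad |b|\le9/16,\quad g'=x'\pm w/4,\quad \|g'\|\le5/16 .$$

By (a),

$$Q(g')\le-\frac1{16}+\frac1{32}+\frac1{256}=-\frac7{256}.$$

So $\gamma=(-Q(g'))^{1/2}$ satisfies $\sqrt7/16\le\gamma\le\|g'\|\le5/16$. The vector $g=g'/\gamma$ therefore meets the hypotheses of Lemma 3.2, and

$$x\pm d/4=[b+\gamma,\ b-\gamma],\qquad |b|+\gamma<1 .$$

Consequently $\|E(x\pm d/4)\|\le14\delta$. Averaging the vectors in (3) for $t=\pm1/4$ yields $\|E(x)\|\le15\delta$.

Since $x^T\Phi(x)=Q(x)/(1+a^Tx)$, we have $\Phi(x)-Ax+(x^T\Phi(x))a=0$. Hence

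$$(I+ax^T)(F(x)-\Phi(x))=E(x).$$

As $\|a\|\,\|x\|\le1/784$, we obtain $\|F(x)-\Phi(x)\|\le15(784/783)\delta\le16\eta$. □

The normalization can be achieved at any point $x^0$ where $F'(x^0)$ is indefinite. Choose a nonsingular $T$ such that the symmetric part of $T^TF'(x^0)T$ is diagonal with entries in $\{1,0,-1\}$, and put

$$\tilde F(x)=T^T[F(x^0+\epsilon Tx)-F(x^0)]/\epsilon . \tag{6}$$

For small $\epsilon>0$, this mapping satisfies (a) and (b). A vector $h$ is null for $\tilde F$ at $x$ if and only if $Th$ is null for $F$ at $x^0+\epsilon Tx$, and the remainder of $\tilde F$ is $T^Tr(x^0+\epsilon Tx,\epsilon Th)/\epsilon$. Under (6), the projective mapping with data $(0,0,\tilde F'(0),\tilde a)$ corresponds to the one with data $(x^0,F(x^0),F'(x^0),T^{-T}\tilde a/\epsilon)$.

**Theorem 3.2.** Assume Condition 2.3. Then $F$ is monotone on $\Omega$, or $-F$ is monotone on $\Omega$, or $F$ coincides on $\Omega$ with a projective mapping for which $A$ is indefinite and $\ell>0$ on $\Omega$.

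**Proof.** Suppose first that no Jacobian is indefinite. If $Q_x\equiv0$ at some $x$, then by Lemma 2.1, $F$ is affine with a skew-symmetric matrix, and so is monotone. Otherwise, the relatively closed sets $\{x:Q_x\ge0\}$ and $\{x:Q_x\le0\}$ are disjoint and cover $\Omega$. Since $\Omega$ is connected, one of them is $\Omega$.

Suppose now that $F'(x^0)$ is indefinite. By Lemma 2.1, the normalization (6) and Theorem 3.1 with $\eta=0$, $F$ agrees with a projective mapping near each point at which its Jacobian is indefinite. In particular, $F$ is real analytic near each such point.

Let $\Phi$ be the projective mapping obtained at $x^0$, and let $\Omega_+=\Omega\cap\{\ell>0\}$, a convex set. Let $V$ be the set of points of $\Omega_+$ near which $F=\Phi$. This set is open and nonempty. If $z\in\Omega_+$ is a limit point of $V$, then $F'(z)=\Phi'(z)$, which is indefinite by Proposition 2.1(i). Thus $F$ and $\Phi$ are analytic on a ball about $z$ and agree on an open subset of it, so $z\in V$. Therefore $V=\Omega_+$.

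It remains to show that $\Omega_+=\Omega$. If not, then $a\neq0$ and $\Omega$ meets the hyperplane $\{\ell=0\}$. The identity

$$\ell(x)\,[q+A(x-x^0)-F(x)]=Q(x-x^0)\,a \tag{7}$$

holds on $\Omega_+$, and by continuity on $\Omega\cap\{\ell=0\}$. Hence $Q(x-x^0)=0$ on the latter set, contrary to Proposition 2.1(iii). □

**Remark 3.1.** By (2), every projective mapping satisfies Condition 2.3 on its domain. Thus Theorem 3.2 characterizes the mappings that satisfy this condition and have an indefinite Jacobian at some point.

## 4. Nonmonotone Mappings under SLC

We return to the orthant, where $F$ is continuously differentiable on a neighborhood of $R^n_+$. The main result is as follows.

**Theorem 4.1.** Suppose that $F$ is not affine on $R^n_+$, and that neither $F$ nor $-F$ is monotone there. Then Condition 2.2 holds with constants $\rho$ and $M$ if and only if

$$M(1-\rho)\ge1$$

and $F$ has the form (1), with $A$ indefinite, $a\ge0$ and $a\ne0$.

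**Proof.** Assume Condition 2.2, and let $\Omega=\{x:x>0\}$. By Theorem 3.2, $F$ agrees on $\Omega$ with a projective mapping for which $A$ is indefinite and $\ell>0$ on $\Omega$. The positivity of $\ell$ gives $a\ge0$ and $\ell(0)\ge0$. Since $F$ is not affine, $a_i>0$ for some $i$.

Suppose that $\ell(0)=0$, so that $\ell(x)=a^Tx$. The $i$th component of (7) gives $Q(x-x^0)=\ell(x)f(x)$ on $\Omega$, where $f$ is continuously differentiable on a neighborhood of $R^n_+$. For fixed $x>0$ and $t\downarrow0$,

$$Q(tx-x^0)=t\,\ell(x)\,[f(0)+tf'(0)x]+o(t^2).$$

The left side is a polynomial of degree at most two in $t$, so the error term is identically zero. Taking $t=1$, we get $Q(x-x^0)=\ell(x)[f(0)+f'(0)x]$ on $\Omega$, and hence on $R^n$. This contradicts Proposition 2.1(iii).

Thus $\ell(0)>0$. By Proposition 2.1(i) and (ii), we may take $x^0=0$, which gives (1) with $A$ indefinite, $a\ge0$ and $a_i>0$.

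Fix $x>0$. By (2) and Condition 2.2,

$$a_ix_i\le M\big(1+a^T(x+h)\big) \tag{8}$$

for all $h$ with $\|X^{-1}h\|\le\rho$ and $Q_x(h)\ne0$. Since $Q_x$ is a nonzero form, such vectors are dense in $\{h:\|X^{-1}h\|\le\rho\}$, and (8) holds throughout that set. Take $h_i=-\rho x_i$ and $h_j=0$ for $j\neq i$. Dividing (8) by $a_ix_i$ and letting $x_i\to\infty$, with the other coordinates fixed, yields $1\le M(1-\rho)$.

Conversely, let $F$ have the form (1) with $a\ge0$, and let $M(1-\rho)\ge1$. If $x>0$ and $\|X^{-1}h\|_\infty\le\rho$, then

$$1+a^T(x+h)\ge(1-\rho)a^Tx=(1-\rho)\|Xa\|_1 .$$

By (2), $\|Xr(x,h)\|_1\le|Q_x(h)|/(1-\rho)$, which implies Condition 2.2. □

**Corollary 4.1.** Assume Conditions 2.1 and 2.2 with $M(1-\rho)<1$. Then $F$ is monotone or affine on $R^n_+$. In particular, this holds for every $M$ when $\rho=1$, that is, under the hypotheses of Theorem 3.1 of Ref. 1.

**Proof.** Taking coordinate vectors in Definition 2.1 shows that $F'(x)$ has a nonnegative diagonal. If $-F$ is monotone, the symmetric part of $F'(x)$ is negative semidefinite with a nonnegative diagonal. It is then zero, so $F$ is monotone as well. The result now follows from Theorem 4.1. □

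For $\rho<1$, the exceptional family is compatible with Condition 2.1.

**Example 4.1.** For $\tau>0$, let

$$F(x)=\Big(x_2,\ \ 1-x_1-\frac{\tau x_1}{1+x_2}\Big)^T .$$

This is (1) with $q=a=(0,1)^T$ and $Ax=(x_2,-(1+\tau)x_1)^T$. It is neither monotone nor affine, and its CP is strictly feasible. For $x\ge0$, put $\gamma=1+\tau/(1+x_2)$. Then

$$\gamma\,h_1(F'(x)h)_1+h_2(F'(x)h)_2=\tau x_1h_2^2/(1+x_2)^2\ge0 .$$

Both weights $\gamma$ and $1$ lie in $[1,1+\tau]$, so $F'(x)$ is a $P_*(\tau)$-matrix. Appending components identically equal to one gives examples for every $n\ge2$.

These exceptional problems are nevertheless equivalent to linear ones.

**Proposition 4.1.** Let $F$ have the form (1) with $a\ge0$, and let $G(x)=(A+aq^T)x+q$. Then the CPs for $F$ and $G$ have the same solutions.

**Proof.** For $x\ge0$, we have $x^TF(x)=q^Tx+x^TAx/(1+a^Tx)$. Hence

$$G(x)=F(x)+\big(x^TF(x)\big)a,\qquad x^TG(x)=(1+a^Tx)\,x^TF(x).$$

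Thus $x^TF(x)=0$ if and only if $x^TG(x)=0$, and in that case $F(x)=G(x)$. □

Consequently, for every $\rho$ and $M$, a CP satisfying Conditions 2.1 and 2.2 is monotone or has the same solutions as an explicit linear CP. We do not assert that $A+aq^T$ is a $P_*$-matrix.

**Remark 4.1.** The proof shows that Theorem 4.1 is unchanged if the two norms in Condition 2.2 are replaced by any $p$-norms, $1\le p\le\infty$.

Adding a term $\eta\|X^{-1}h\|^2$ to the right side of the SLC also gains little. At a point $x^0>0$ with indefinite Jacobian, the mapping (6) then satisfies Condition 3.1(c) with a constant multiple of $\eta$, for $\epsilon$ small. By Theorem 3.1, $F$ is within $O(\eta)$ of a projective mapping on a neighborhood of $x^0$. The neighborhood and the implied constant depend only on $x^0$, $\rho$, $F'(x^0)$ and the modulus of continuity of $F'$ at $x^0$.

**Remark 4.2.** If $F$ is defined only for $x>0$, Theorem 3.2 still applies, and $\ell(0)=0$ becomes possible. This case contains the Andersen–Ye homogenization (Ref. 8) of an affine mapping $\xi\mapsto H\xi+p$, namely

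$$(\xi,t)\mapsto\big(H\xi+tp,\ -\xi^TH\xi/t-p^T\xi\big).$$

It is the projective mapping with $x^0=a=(0,\dots,0,1)^T$, $q=(p,0)$ and $A(\xi,t)=(H\xi+tp,-p^T\xi)$. Andersen and Ye showed that homogenization preserves the scaled Lipschitz property of monotone mappings. The sufficiency part of Theorem 4.1 is a computation of the same kind.

## 5. Long-Step Algorithm under a Weaker Condition

The rigidity comes from cancellation in the sum $Q_x(h)=\sum_ih_i(F'(x)h)_i$. In this section, we show that discarding the negative terms removes the rigidity and preserves polynomial complexity.

**Condition 5.1.** For some $\rho\in(0,1]$ and $M\ge0$,

$$\|Xr(x,h)\|_\infty\le M\sum_i[h_i(F'(x)h)_i]^+\quad\text{whenever } x>0,\ \|X^{-1}h\|\le\rho .$$

Conditions 2.1 and 2.2 imply Condition 5.1 with $M$ replaced by $M\max\{1,\tau\}$. The next result gives an infinite-dimensional class of nonmonotone examples, since $G$ may be any affine mapping with a $P_*(\tau)$-matrix.

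**Proposition 5.1.** Let $G$ satisfy Conditions 2.1 and 5.1 with constants $\tau,\rho,M$. Let $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^T$, where each $\varphi_i$ is nondecreasing and satisfies the one-dimensional SLC with constants $\rho,M_0$. Then $G+\varphi$ satisfies Conditions 2.1 and 5.1 with constants $\tau$, $\rho$ and $M+(1+\tau)M_0$.

**Proof.** Put $p_i=h_i(G'(x)h)_i$, $d_i=\varphi_i'(x_i)h_i^2\ge0$ and $N=\sum_i(p_i+d_i)^+$. Then $\sum_ip_i^+\le N$, so

$$\sum_i(p_i+d_i)\ge\sum_ip_i\ge-\tau N,\qquad \sum_id_i\le N-\sum_ip_i\le(1+\tau)N .$$

The first inequality is Condition 2.1. The scaled remainder of $G+\varphi$ is at most $M\sum_ip_i^++M_0\sum_id_i$, and the second inequality completes the proof. □

For example, let $H$ be an indefinite $P_*(\tau)$-matrix and let $F(x)=Hx+q+(x_1^2,\dots,x_n^2)^T$. Condition 5.1 holds with $\rho=1$ and $M=(1+\tau)/2$. The remainder $(h_1^2,\dots,h_n^2)^T$ is not parallel to a fixed vector, so by Theorem 4.1 and (2), the SLC fails for all $\rho$ and $M$.

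We recall the first algorithm of Ref. 1. It works in the set

$$\mathcal N(\beta)=\{(u,x)>0:\ u=F(x),\ Xu\ge\beta\mu e,\ \mu=x^Tu/n\}.$$

**Algorithm 5.1.** See Ref. 1.

Step 0. Choose $\varepsilon>0$, $0<\beta\le1/16$, $0<\lambda\le2\beta$, and a point $(u,x)\in\mathcal N(\beta)$ with $\mu=\mu^0$.

Step 1. Stop if $\mu\le\varepsilon$.

Step 2. Solve $U\Delta x+X\Delta u=\lambda\mu e-Xu$, $\ \Delta u=F'(x)\Delta x$.

Step 3. Among the points $x(\theta)=x+\theta\Delta x$, $u(\theta)=F(x(\theta))$, $0\le\theta\le1$, that lie in $\mathcal N(\beta)$, move to one with the least value of $\mu(\theta)=x(\theta)^Tu(\theta)/n$. Return to Step 1.

**Theorem 5.1.** Under Conditions 2.1 and 5.1, Algorithm 5.1 stops after

$$O\Big(\big[n(1+\tau+M)+\rho^{-1}\sqrt{n(1+\tau)}\,\big]\log(\mu^0/\varepsilon)\Big)$$

iterations, where the implied constant depends only on $\beta$ and $\lambda$.

**Proof.** We follow the analysis of Ref. 1, changing the estimate of the remainder. Let $z=(XU)^{-1/2}(\lambda\mu e-Xu)$. Lemmas 3.1 and 3.2 and inequalities (18) and (25) of Ref. 1 do not use the SLC. They show that Step 2 has a unique solution and that

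$$\|z\|^2\le n\mu,\qquad \|\Delta X\Delta u\|\le(\tau+2)n\mu/4,\qquad \|X^{-1}\Delta x\|\le[n(\tau+2)/(2\beta)]^{1/2}.$$

Since $z_i=(u_i/x_i)^{1/2}\Delta x_i+(x_i/u_i)^{1/2}\Delta u_i$, we have $z_i^2\ge4\Delta x_i\Delta u_i$. Hence $\sum_i[\Delta x_i\Delta u_i]^+\le n\mu/4$. Put

$$C=\frac{\tau+2+2M}{4},\qquad \theta=\min\Big\{\frac\rho2\Big[\frac{2\beta}{n(\tau+2)}\Big]^{1/2},\ \frac{(1-\beta)\lambda}{(1+\beta)nC}\Big\}.$$

Then $\theta<1$ and $\|\theta X^{-1}\Delta x\|\le\rho/2$, so $x(\theta)>0$. Moreover,

$$X(\theta)u(\theta)=(1-\theta)Xu+\theta\lambda\mu e+R,$$

where

$$R=\theta^2\Delta X\Delta u+(I+\theta X^{-1}\Delta X)\,Xr(x,\theta\Delta x).$$

By Condition 5.1,

$$\|R\|_\infty\le Cn\mu\theta^2\le\omega:=\theta\lambda\mu(1-\beta)/(1+\beta).$$

Therefore

$$X(\theta)u(\theta)\ge[(1-\theta)\beta\mu+\theta\lambda\mu-\omega]\,e>0,\qquad \mu(\theta)\le(1-\theta+\theta\lambda)\mu+\omega .$$

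Since $(1-\beta)\theta\lambda\mu=(1+\beta)\omega$, these inequalities give $(u(\theta),x(\theta))\in\mathcal N(\beta)$. As $\lambda\le1/8$, they also give $\mu(\theta)\le(1-3\theta/4)\mu$. Step 3 does at least as well, and the bound follows. □

**Remark 5.1.** Under the original hypotheses of Ref. 1, Corollary 4.1 shows that Condition 5.1 holds with $\rho=1$ and the original constant $M$: for monotone $F$ we have $|Q_x(h)|=Q_x(h)$, and for affine $F$ the remainder vanishes. Hence the factor $n(\tau+2)\max\{1,M\}$ in the iteration bound of Ref. 1 can be replaced by $n(1+\tau+M)$.

## References

1. Zhao, Y.B., and Han, J.Y., *Two Interior-Point Methods for Nonlinear $P_*(\tau)$-Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 102, pp. 659–679, 1999.

2. Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, Vol. 538, Springer Verlag, Berlin, 1991.

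3. Miao, J., *A Quadratically Convergent $O((\kappa+1)\sqrt nL)$-Iteration Algorithm for the $P_*(\kappa)$-Matrix Linear Complementarity Problem*, Mathematical Programming, Vol. 69, pp. 355–368, 1995.

4. Ma, H., Végh, L.A., and Vladu, A., *Newton Steps are Faster for Linear Complementarity Problems*, arXiv:2611.07815, 2026.

5. Zhu, J., *A Path-Following Algorithm for a Class of Convex Programming Problems*, Zeitschrift für Operations Research, Vol. 36, pp. 359–377, 1992.

6. Potra, F.A., and Ye, Y., *Interior-Point Methods for Nonlinear Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 88, pp. 617–642, 1996.

7. Sun, J., and Zhao, G., *Global Linear and Local Quadratic Convergence of a Long-Step Adaptive-Mode Interior Point Method for Some Monotone Variational Inequality Problems*, SIAM Journal on Optimization, Vol. 8, pp. 123–139, 1998.

8. Andersen, E.D., and Ye, Y., *On a Homogeneous Algorithm for the Monotone Complementarity Problem*, Mathematical Programming, Vol. 84, pp. 375–399, 1999.

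9. Jansen, B., Roos, C., Terlaky, T., and Yoshise, A., *Polynomiality of Primal-Dual Affine Scaling Algorithms for Nonlinear Complementarity Problems*, Mathematical Programming, Vol. 78, pp. 315–345, 1997.

10. Peng, J., Roos, C., Terlaky, T., and Yoshise, A., *Self-Regular Proximities and New Search Directions for Nonlinear $P_*(\kappa)$ Complementarity Problems*, Preprint, 2001.

11. Lešaja, G., *Long-Step Homogeneous Interior-Point Algorithm for the $P_*$-Nonlinear Complementarity Problems*, Yugoslav Journal of Operations Research, Vol. 12, pp. 17–48, 2002.

12. Hilbert, D., and Cohn-Vossen, S., *Geometry and the Imagination*, Chelsea, New York, 1952.

13. Chen, B.Y., *Pseudo-Riemannian Geometry, δ-Invariants and Applications*, World Scientific, Singapore, 2011.
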